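# WARD: Symmetric Distribution Learning under Pure Random Differential Privacy Is Equivalent to Online Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private anomaly detection needs an estimate of the data distribution, and random differential privacy (RDP) is a common choice when the domain is unbounded. We determine when such an estimate exists. We consider countable classes of bounded real-valued queries, and mechanisms that ignore the order of their input and satisfy pure $(\epsilon,\gamma)$-RDP for every distribution. If the class is online learnable, all query means can be estimated to any error $\alpha>0$, for any $\epsilon,\gamma>0$. With $O(\log n)$ public random bits and fixed $\alpha$, the failure probability $\gamma$ is polynomially small in the sample size $n$. If the class is not online learnable, then $\gamma\ge1-O(\alpha)$ for every sample size, every finite $\epsilon$ and every finite public seed. Hence bounded means in a separable Banach space can be estimated in this model exactly when the space is super-reflexive. This includes infinite-dimensional Hilbert space, where approximate differential privacy fails. The results are information-theoretic, and the sample sizes are large.

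**Index Terms:** random differential privacy, distribution learning, anomaly detection, online learning

## I. Introduction

A data owner who outsources anomaly detection must tell the analyst what normal data look like. Differential privacy (DP) [4] makes this hard on large domains. A cumulative distribution function (CDF) cannot be released over an infinite domain [5], and a Euclidean mean needs a sample that grows with the dimension [7]. Random differential privacy [2] appears to offer a way out, since it lets the DP inequality fail on a $\gamma$ fraction of randomly drawn neighboring datasets. It is used in two settings.

- In the *known distribution setting*, the owner can sample from the population. The sensitivity sampler of Rubinstein and Aldà [3] then calibrates the noise.
- In the *unknown distribution setting*, the population must itself be learnt from private records. The DPOAD framework of Mohammady et al. [1] does this in a learning phase, whose sample size is linear in the size of the domain.

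The second setting is poorly understood. The RDP histogram of Hall, Rinaldo and Wasserman [2] improves on the Laplace mechanism only with at most $\gamma n/2$ fixed bins, and they leave data-dependent bins and other estimators to future work. Two questions arise. (i) Which features of an arbitrary distribution can be learnt under RDP? (ii) When a small $\gamma$ is impossible, how much does a large $\gamma$ help?

**Main Idea.** Sort the records in any fixed order of the domain. A record chosen by its rank is unstable, because replacing one record shifts many ranks. We show that for threshold queries every accurate mechanism must reveal records chosen in this way.

For online learnable queries, records can instead be chosen by content. We slide a window along the sorted data and open a new histogram bin whenever the window average has drifted. A replaced record rarely touches the windows that trigger these decisions. Online learnability guarantees a window length at which there are few of them.

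**Contributions.** We call this construction *Window-Anchored Random Differential privacy* (WARD). All results concern symmetric mechanisms that satisfy pure RDP for every distribution.

- We prove a zero–one law for bounded query classes (Theorem IV.1). For online learnable classes, $\gamma$ can be made arbitrarily small at every accuracy. For all other classes, $\gamma$ must tend to one as the error tends to zero.
- We characterize the separable Banach spaces that admit RDP estimation of bounded means (Corollary IV.7). In particular, kernel anomaly scores can be learnt with a sample size independent of the dimension.
- We show that calibrating an alarm threshold on an infinite domain to false-alarm rate $p$, with error $\alpha$, forces $\gamma\ge2p(1-p)-2\alpha$ (Theorem V.2). The noiseless empirical quantile is therefore asymptotically optimal.

Section II gives background and Section III defines WARD. Section IV proves the characterization, and Section V applies it to anomaly detection. Section VI reviews related work and Section VII concludes.

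## II. Background

### A. Notions and Notations

**Data.** Records lie in a standard Borel space $\mathcal X$. We identify it with a Borel subset of $\mathbb R$, which fixes an arbitrary linear order. We write $[n]=\{1,\dots,n\}$.

**Queries.** $\mathcal H$ is a nonempty countable class of measurable functions $\mathcal X\to[-1,1]$, such as detectors, scores or losses. Put $\Phi(x)=(h(x))_{h\in\mathcal H}$ and $\mu_P=\mathbb E_{x\sim P}\Phi(x)$. Let $\|\cdot\|$ be the supremum norm on $\mathbb R^{\mathcal H}$. A mechanism $\mathcal A$ has *error* $\alpha$ if, for every distribution $P$ and $S\sim P^n$,
$$\mathbb E\|\mathcal A(S)-\mu_P\|\le\alpha .$$
For threshold queries this is the Kolmogorov distance.

### B. Random Differential Privacy

Two distributions are *$\epsilon$-close* if each is at most $e^\epsilon$ times the other on every event. A mechanism may use any amount of private randomness. It may also use a public *seed* $\omega$, drawn from a finite set independently of the data. It is *symmetric* if, for each seed, permuting the records does not change its output distribution.

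**Definition II.1.** A mechanism is $(\epsilon,\gamma)$-RDP if the following holds for every $P$. Draw $x_1,\dots,x_{n+1}$ independently from $P$, and let $S=(x_1,\dots,x_n)$ and $S'=(x_1,\dots,x_{n-1},x_{n+1})$. With probability at least $1-\gamma$ over the records and the seed, $\mathcal A_\omega(S)$ and $\mathcal A_\omega(S')$ are $\epsilon$-close.

Without a seed this is Definition 1 of [2], which also assumes symmetry. The seed plays the role of the sampler's coins in [1], [3], which are counted in the outer probability.

### C. Online Learnability

Consider a complete binary tree whose internal nodes carry pairs $(x,r)\in\mathcal X\times\mathbb R$. A class *$c$-shatters* it if every root-to-leaf path has a function $h$ with $h(x)\ge r+c/2$ at each right turn and $h(x)\le r-c/2$ at each left turn. The class is *online learnable* if, for each $c>0$, the $c$-shattered trees have bounded depth. This is equivalent to sublinear regret under the absolute loss [8]. For $\{0,1\}$-valued classes it means finite Littlestone dimension.

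The sequential Rademacher complexity of a class $\mathcal G$ is
$$\mathfrak R_L(\mathcal G)=\sup_{z_1,\dots,z_L}\mathbb E\sup_{g\in\mathcal G}\frac1L\sum_{t=1}^L\sigma_t\,g\big(z_t(\sigma_1,\dots,\sigma_{t-1})\big),$$
where the $\sigma_t$ are independent uniform signs.

**Theorem II.2** (Rakhlin, Sridharan and Tewari [8]). *A class $\mathcal G$ of $[-1,1]$-valued functions is online learnable if and only if $\mathfrak R_L(\mathcal G)\to0$. Moreover, every sequence $(Z_t)$ adapted to a filtration $(\mathcal F_t)$ satisfies*
$$\mathbb E\sup_{g\in\mathcal G}\frac1L\sum_{t=1}^L\big(g(Z_t)-\mathbb E[g(Z_t)\mid\mathcal F_{t-1}]\big)\le2\mathfrak R_L(\mathcal G).$$

A *$c$-ladder* is a sequence of pairs $(x_i,h_i)$ with $|h_i(x_j)-h_j(x_i)|\ge c$ for all $i\ne j$. The next lemma is the known real-valued form of a theorem of Shelah [10], [11]. We include a proof to fix the exact statement.

**Lemma II.3.** *A class of $[-1,1]$-valued functions fails to be online learnable if and only if, for some $c>0$, it has $c$-ladders of every length. In that case, for all $M$ and $\zeta>0$, there are points $x_1,\dots,x_M$, functions $h_1,\dots,h_M$ and numbers $a,b$ with $|a-b|\ge c$ such that*
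$$|h_j(x_i)-a|\le\zeta\quad(i\le j),\qquad |h_j(x_i)-b|\le\zeta\quad(i>j).\tag{1}$$

*Proof.* Take a very deep $c$-shattered tree and any function $h$. Divide $[-1,1]$ into intervals of length at most $c/4$, and color each node by the interval containing its $h$-value. Every coloring of a sufficiently deep tree with a fixed number of colors has a deep monochromatic embedded subtree [10], [6].

Let $(x,r)$ be the root of this subtree and $y$ the midpoint of its color. One of the half-lines $(-\infty,r-c/2]$ and $[r+c/2,\infty)$ is at distance at least $c/2$ from $y$. Keep the functions whose value at $x$ lies in that half-line, together with the subtree on that side, which they shatter. Record $(x,h)$ and repeat. For $i<j$, the value $h_i(x_j)$ is within $c/8$ of $y_i$, while $h_j(x_i)$ is at least $c/2$ away. We obtain arbitrarily long $(3c/8)$-ladders.

Conversely, color the pairs $i<j$ of a long $c$-ladder by $(h_j(x_i),h_i(x_j))$, rounded to precision $\zeta$. Ramsey's theorem gives $2M$ indices whose pairs all have one color. Let $(a,b)$ be the values on one such pair. Keeping the points in odd positions and the functions in even positions gives (1). For $\zeta\le c/4$, binary search turns (1) into a $(c/2)$-shattered tree of depth $\lfloor\log_2M\rfloor$. ∎

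Let $\mathcal H^\pm=\mathcal H\cup(-\mathcal H)$. Let $\mathcal H^*$ be the dual class, consisting of the functions $h\mapsto h(x)$ on $\mathcal H^\pm$. In a ladder for either class, half of the $h_i$ have the same sign and give a ladder for $\mathcal H$. Both classes are thus online learnable whenever $\mathcal H$ is.

Put $R_n=\mathfrak R_n(\mathcal H^\pm)$. The quantity $\mathbb E\|\sum_i\sigma_iv_i\|$ is convex and even in each $v_i$. Symmetrization therefore gives, for i.i.d. vectors $v_i$ in the convex hull of $\pm\Phi(\mathcal X)$,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nv_i-\mathbb Ev_1\Big\|\le2R_n.\tag{2}$$

### D. Polynomial Threshold Functions

**Theorem II.4** (Diakonikolas et al. [9]). *For every $m$ there are $C_m,c_m>0$ with the following property. Let $f$ be a real polynomial of degree at most $m$, and let $z$ be uniform on $\{0,1\}^n$. Flipping a uniformly random coordinate of $z$ changes $\mathbf 1[f(z)\ge0]$ with probability at most $C_mn^{-c_m}$.*

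## III. The WARD Framework

### A. The Building Blocks

#### 1) Variation Across Scales

Take a measurable map $x:[0,1]\to\mathcal X$ and successively finer finite partitions $\Pi_0,\dots,\Pi_L$ of $[0,1]$. Let $M_l(u)$ be the average of $\Phi(x(\cdot))$ over the cell of $\Pi_l$ containing $u$. Define
$$r_l=\int_0^1\|M_{l+1}(u)-M_l(u)\|\,du,\qquad V(L)=\sup\frac1L\sum_{l=0}^{L-1}r_l,$$
where the supremum is over all such maps and partitions.

**Lemma III.1.** *$V(L)\le2\mathfrak R_L(\mathcal H^*)$. Hence $V(L)\to0$ if $\mathcal H$ is online learnable.*

*Proof.* We use the duality between martingale type and cotype [12]. Let $u$ be uniform and fix $\zeta>0$. Choose $h_l\in\mathcal H^\pm$, depending only on the $\Pi_{l+1}$-cell of $u$, such that the $h_l$-coordinate of $M_{l+1}-M_l$ is at least its norm minus $\zeta$. For each fixed $y\in\mathcal X$ put $\bar h_l(y)=\mathbb E[h_l(y)\mid\Pi_l]$.

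The expected $h_l$-coordinates of $M_{l+1}$ and $M_l$ are $\mathbb Eh_l(x(u))$ and $\mathbb E\bar h_l(x(u))$, respectively. Therefore
$$\sum_lr_l-L\zeta\le\mathbb E\sup_{y\in\mathcal X}\sum_l\big(h_l(y)-\bar h_l(y)\big)\le2L\,\mathfrak R_L(\mathcal H^*)$$
by Theorem II.2. Let $\zeta\to0$. ∎

From now on, fix integers $k\ge4$, $L\ge1$ and $n\ge k^{3L}$. Let $\Pi_l$ consist of $k^{3l}$ equal intervals. We write $r_l(P)$ when $x(\cdot)$ is the quantile function of $P$, and $r_l(S)$ when it is the empirical quantile function of a dataset $S$.

#### 2) Calm Windows

Sort the records as $x_{(1)}\le\dots\le x_{(n)}$ and read indices modulo $n$. For a scale $l\in\{0,\dots,L-1\}$, put $\tau=\lceil nk^{-3l-2}\rceil$ and $\Delta=k\tau$. Then
$$\tau\ge k,\qquad\Delta\le2nk^{-3l-1}\le2n/k.\tag{3}$$
The *window* at position $s$ consists of the $\tau$ records starting there. Its mean and its roughness are
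$$w(s)=\frac1\tau\sum_{j=0}^{\tau-1}\Phi(x_{(s+j)}),\qquad\rho(s)=\frac1\Delta\sum_{j=0}^{\Delta-1}\|w(s+j)-w(s)\|.$$
The $\Delta+\tau-1$ consecutive records that determine $\rho(s)$ form the *context* of $s$. Given a threshold $\theta\in(0,1]$, the position $s$ is *calm* if $\rho(s)\le\theta$.

**Lemma III.2.** *For every dataset $S$:*

1. *$\|w(s+1)-w(s)\|\le2/\tau$ and $|\rho(s+1)-\rho(s)|\le4/\tau$.*
2. *If $s<s'\le s+\Delta/2$ are both calm, then $\|w(s)-w(s')\|\le4\theta$.*
3. *$\frac1n\sum_{s=1}^n\rho(s)\le2r_l(S)+16/k$.*

*Proof.* Adjacent windows differ in one record, which gives the first claim.

For the second, at least $\Delta/2$ positions $t$ occur in both sums defining $\rho(s)$ and $\rho(s')$. For one of them, $\|w(t)-w(s)\|+\|w(t)-w(s')\|\le4\theta$.

For the third, identify position $s$ with the interval $((s-1)/n,s/n]$. Let $d(s)$ be the average of $\|M_{l+1}-M_l\|$ over the window at $s$, so that $\frac1n\sum_sd(s)=r_l(S)$. A window is at least $k$ times as long as a cell of $\Pi_{l+1}$, and it covers at most two such cells partially. So $w(s)$ is within $4/k$ of the average of $M_{l+1}$ over the window.

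If the context of $s$ lies in one cell of $\Pi_l$, then $M_l$ is constant on it, and
$$\|w(s+j)-w(s)\|\le d(s+j)+d(s)+8/k\qquad(0\le j<\Delta).$$
These positions contribute at most $2r_l(S)+8/k$ to the average. By (3) there are at most $2\Delta k^{3l}\le4n/k$ other positions, and each has $\rho(s)\le2$. ∎

#### 3) Anchors

To *scan* an interval of positions, declare its first position $s_1$ an *anchor*. Given $s_j$, the next anchor is the first later position $s$ of the interval with $\|w(s)-w(s_j)\|>4\theta$, if there is one.

**Lemma III.3.** *If scanning $[n]$ produces $J$ anchors, then*
$$J\le1+\frac n{2\theta\tau}\qquad\text{and}\qquad\frac{J\tau}n\le\frac{520}{\theta^2}\Big(r_l(S)+\frac1k\Big).$$

*Proof.* By Lemma III.2(1), consecutive anchors are more than $2\theta\tau$ apart. This gives the first bound.

By Lemma III.2(2), at most $2n/\Delta$ consecutive pairs of anchors are both calm. If $j<J$ and $s_j$ is not calm, then $\rho>\theta/2$ on $[s_j,s_j+\theta\tau/8]$. These intervals are disjoint, and each contains at least $\theta\tau/8$ positions. So at most $1+16\sum_s\rho(s)/(\theta^2\tau)$ anchors are not calm, and
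$$J\le3+\frac{2n}\Delta+\frac{32}{\theta^2\tau}\sum_s\rho(s).$$
Multiply by $\tau/n\le2/k^2$ and apply Lemma III.2(3). ∎

### B. The Framework

Both variants read only the sorted dataset, so both are symmetric.

#### 1) WARD Without a Seed

The parameters are $k,L,\theta,\epsilon$ and a subsample size $m\le n$.

**Step 1:** For each scale $l$, let $\hat r_l$ be the average of $r_l(T)$ over all $\binom nm$ subsamples $T$ of size $m$. Select the first scale $\hat l$ that minimizes $\hat r_l$.

**Step 2:** Scan $[n]$ at this scale to obtain anchors $s_1,\dots,s_J$. Put $s_{J+1}=n+1$ and form the bin counts $n_j=s_{j+1}-s_j$.

**Step 3:** Release $\frac1n\sum_{j=1}^J(n_j+\xi_j)\,w(s_j)$, where the $\xi_j$ are independent Laplace variables of scale $2/\epsilon$.

#### 2) WARD With a Seed

The parameters are $k,L$, a base threshold $\theta_0\le1/2$ and a number $N$ of probes.

**Step 1:** For each probe, the seed supplies three independent uniform choices: a scale $l$, a threshold $\theta\in\{\theta_0(1+i/n):i\in[n]\}$ and a target $a\in[n]$.

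**Step 2:** Scan each maximal interval of calm positions in $[n]$ separately. For a calm position $s$, let $o(s)$ be the window mean at the last anchor at or before $s$. For any other position, let $o(s)=0$. The probe returns $o(a)$.

**Step 3:** Release the average of the $N$ independent probes.

## IV. Analysis

This section proves the following characterization.

**Theorem IV.1.** *Let $\mathcal H$ be a nonempty countable class of measurable functions from a standard Borel space to $[-1,1]$.*

*(a) Suppose $\mathcal H$ is online learnable. For all $\alpha,\epsilon,\gamma>0$ and all sufficiently large $n$, some symmetric $(\epsilon,\gamma)$-RDP mechanism without a seed has error $\alpha$.*

*(b) Suppose $\mathcal H$ is online learnable. For each $\alpha>0$ there is $\kappa>0$ such that, for all sufficiently large $n$, some symmetric $(0,n^{-\kappa})$-RDP mechanism with an $O(\log n)$-bit seed has error $\alpha$.*

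*(c) Suppose $\mathcal H$ is not online learnable, and let $c>0$ be such that it has $c$-ladders of every length. For all $n$ and all $\epsilon<\infty$, every symmetric $(\epsilon,\gamma)$-RDP mechanism with a finite seed and error $\alpha$ satisfies*
$$\gamma\ge1-2\alpha/c.$$
*For $\{0,1\}$-valued classes one may take $c=1$.*

### A. Privacy Analysis

To break ties in the analysis, write $x_i=Q(U_i)$, where $Q$ is the quantile function of $P$ and the labels $U_i$ are independent and uniform. Sorting by labels also sorts the records. We regard the labels as points on a circle of length one.

A *block* is a run of cyclically consecutive records. A block of $S$ is *touched* if it contains $x_n$ or if the arc it spans contains $U_{n+1}$. For $S'$ we exchange the roles of $n$ and $n+1$. An untouched block of either dataset is also a block of the other.

**Lemma IV.2.** *Suppose a rule selects blocks from the sorted dataset, each with at least $\tau_0$ records, where $\tau_0$ is a positive integer. Let $T$ be the sum of their lengths. The probability that some selected block of $S$ or $S'$ is touched is at most $18\,\mathbb ET/n+2ne^{-\tau_0/4}$.*

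*Proof.* The rank of $x_n$ is uniform and independent of the sorted dataset. So $x_n$ lies in a selected block of $S$ with probability at most $\mathbb ET/n$.

If $4\tau_0\le n$, the arc of length $4\tau_0/n$ starting at a given label contains a binomial number of other labels, with mean at least $2\tau_0$. By Chernoff's bound, all $n$ such arcs contain at least $\tau_0$ other labels, except with probability $ne^{-\tau_0/4}$. Every block of $B\ge\tau_0$ records then spans length at most $8B/n$. This last bound is trivial if $4\tau_0>n$.

The independent label $U_{n+1}$ therefore falls in a selected arc with probability at most $8\,\mathbb ET/n+ne^{-\tau_0/4}$. Add the two bounds, and double the sum to cover $S'$. ∎

**Lemma IV.3.** *Put $\eta_m=2R_m+m^{-1/2}$. The scale selected without a seed satisfies*
$$\mathbb E\,r_{\hat l}(S)\le V(L)+8Lk^{3L}(\eta_m+\eta_n),\qquad\Pr[\hat l(S)\ne\hat l(S')]\le L^2C_mn^{-c_m}.$$

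*Proof.* Let $I_P(u)=\int_0^u\Phi(Q(v))\,dv$. Define $I_T$ likewise from the empirical quantile function of a sample $T$ of size $m$. Fix $u$, and let $\hat u$ be the fraction of labels that are at most $u$. Then
$$I_T(\hat u)=\frac1m\sum_i\Phi(x_i)\mathbf 1[U_i\le u],\qquad\|I_T(u)-I_T(\hat u)\|\le|u-\hat u|.$$
By (2), $\mathbb E\|I_T(u)-I_P(u)\|\le\eta_m$.

Each cell average is a difference of two values of $I$, multiplied by at most $k^{3L}$. Hence $\mathbb E|r_l(T)-r_l(P)|\le4k^{3L}\eta_m$, and so
$$\mathbb E|\hat r_l-r_l(S)|\le4k^{3L}(\eta_m+\eta_n).$$
The first claim follows from $r_{\hat l}(S)\le\min_lr_l(S)+2\sum_l|\hat r_l-r_l(S)|$.

For the second claim, draw two independent datasets $x^0,x^1$ and a uniform $z\in\{0,1\}^n$, and let $S=(x_i^{z_i})_i$. Flipping $z_i$ resamples record $i$. Given $x^0$ and $x^1$, each difference $\hat r_l-\hat r_{l'}$ is a polynomial in $z$ of degree at most $m$. At most $L^2$ comparisons of this kind determine $\hat l$. Apply Theorem II.4 to each, and use symmetry among the records. ∎

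**Theorem IV.4.** *WARD without a seed is $(\epsilon,\gamma)$-RDP for*
$$\gamma=\frac{10^4}{\theta^2}\Big(V(L)+\frac1k+8Lk^{3L}(\eta_m+\eta_n)\Big)+L^2C_mn^{-c_m}+2ne^{-nk^{-3L}/4}.\tag{4}$$
*WARD with a seed is $(0,\gamma)$-RDP for*
$$\gamma=N\Big(\frac{700}{\theta_0k}+2ne^{-k/4}\Big).\tag{5}$$

*Proof.* **Without a seed.** Suppose $S$ and $S'$ select the same scale and no anchor window of either is touched. We show by induction that their anchor windows coincide. Both first windows start at the smallest common record, so they are equal.

Suppose the first $j$ anchor windows agree and $S$ has another. It is untouched, so it is a window of $S'$. It starts after the $j$th anchor, and its mean is more than $4\theta$ from that anchor's mean. Thus $S'$ has a next anchor that starts no later, in the order of labels. The same holds with the datasets exchanged, so the next windows agree.

The bins are consequently delimited by the same labels, and the count vectors differ by at most $2$ in $\ell_1$ norm. By the Laplace mechanism [4], the outputs are $\epsilon$-close. To obtain (4), apply Lemma IV.2 with $T=J\tau$ and $\tau_0=\lceil nk^{-3L}\rceil$, followed by Lemmas III.3 and IV.3.

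**With a seed.** Consider one probe. Associate with each position $s$ the following blocks:

- the context of $s$;
- if $s$ is calm, the context of the first position $s_1$ of its calm interval, extended by the preceding record when $s_1>1$;
- if $s$ is calm, all anchor windows from $s_1$ up to $s$.

Anchors in one calm interval are more than $\Delta/2$ apart. By (3), these blocks have total length at most $4\Delta+\tau(1+2n/\Delta)\le12n/k$. Select them for all $s\in\{a-1,a,a+1\}\cap[n]$. By Lemma IV.2, none is touched in either dataset, except with probability $648/k+2ne^{-k/4}$.

Assume none is touched. The record of rank $a$ in $S$ then has a rank $a'$ in $S'$, with $|a'-a|\le1$. It has the same context in both datasets, so it is calm in both or in neither. In the latter case $o_S(a)=o_{S'}(a')=0$.

Suppose it is calm. If its calm interval in one dataset starts after position $1$, the adjacent non-calm and calm positions at that start also occur in the other dataset. The interval in the other dataset therefore starts no earlier, and in particular not at position $1$. By symmetry the two starts agree. If both intervals start at position $1$, both start at the smallest common record. The induction above now shows that the anchors up to the target record agree. Again $o_S(a)=o_{S'}(a')$.

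It remains to compare $o_{S'}(a')$ with $o_{S'}(a)$. The function $o_{S'}$ changes only where calmness changes, or at an anchor that does not start a calm interval. There are at most $2n/\Delta$ such anchors. By Lemma III.2(1), calmness changes between two given adjacent positions with probability at most $4/(\theta_0\tau)+1/n$ over $\theta$. Since $a$ is uniform, it is adjacent to a change with probability at most
$$2\Big(\frac4{\theta_0\tau}+\frac1n+\frac2\Delta\Big)\le\frac{14}{\theta_0k}.$$
A union bound over the probes gives (5). ∎

### B. Utility Analysis

**Theorem IV.5.** *The errors of WARD without and with a seed are at most, respectively,*
$$4\theta+\frac{2(1+k^{3L}/\theta)}{\epsilon n}+2R_n\tag{6}$$
*and*
$$8\theta_0+\frac{2V(L)}{\theta_0}+\frac{16}{k\theta_0}+2R_N+2R_n.\tag{7}$$

*Proof.* The average of all $n$ window means equals the empirical mean of $\Phi$. By (2), its expected distance from $\mu_P$ is at most $2R_n$.

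Without a seed, replacing each window mean by that of its last anchor costs at most $4\theta$. The noise costs at most $2J/(\epsilon n)$ in expectation, and Lemma III.3 gives $J\le1+k^{3L}/\theta$.

With a seed, fix $S$. Markov's inequality and Lemma III.2(3), averaged over the scale, give
$$\mathbb E\|o(a)-w(a)\|\le8\theta_0+\Pr[\rho(a)>\theta_0]\le8\theta_0+\frac{2V(L)+16/k}{\theta_0}.$$
By (2), the average of the probes is within $2R_N$ of $\mathbb Eo(a)$ in expectation. ∎

*Proof of Theorem IV.1(a) and (b).* Assume $\alpha\le1$. Online learnability gives $R_n\to0$ and $V(L)\to0$.

For (a), set $\theta=\alpha/8$. Choose $L$, then $k$, then $m$, so that each of $V(L)$, $1/k$ and $8Lk^{3L}\eta_m$ is at most $10^{-5}\gamma\theta^2$. As $n\to\infty$, the bounds (4) and (6) tend to at most $0.3\gamma$ and $\alpha/2$.

For (b), set $\theta_0=\alpha/40$. Choose $L$ with $V(L)\le\alpha^2/400$ and $N$ with $R_N\le\alpha/10$, and let $k=\lfloor n^{1/(3L)}\rfloor$. For large $n$, each term of (7) is at most $\alpha/5$, and (5) is at most $n^{-1/(4L)}$. The seed takes $(Ln^2)^N$ values. ∎

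### C. The Limits of RDP

We first show that, on a suitable subdomain, a symmetric mechanism exposes a fixed set of order statistics. The Ramsey coloring is that of Alon et al. [6]. Their contradiction needs privacy for specially chosen neighbors, whereas we must count how many random neighbors fail.

**Lemma IV.6.** *Fix $n$, $\epsilon<\infty$ and a finite seed distribution. Suppose that for every $M$ we are given a symmetric $(\epsilon,\gamma)$-RDP mechanism on $[M]^n$ with real output $Z$. Then there are numbers $0\le p_0^\omega\le\dots\le p_n^\omega\le1$ and, along a sequence $K\to\infty$, integers $M(K)$ and points*
$$t_0<d_1<t_1<\dots<d_K<t_K\quad\text{in }[M(K)]$$
*with the following properties.*

1. *Uniformly over $i$ and over sets $S$ of $n$ distinct points among the $d_j$, we have $\Pr[Z\le t_i\mid S,\omega]=p_g^\omega+o(1)$, where $g$ is the number of records below $t_i$.*
2. *Call $g\in[n]$ a* cut *if $p_g^\omega>p_{g-1}^\omega$. Split $[n+1]$ into intervals after each cut. Let $\pi_\omega$ be the probability that a uniformly random pair of distinct elements lies in different intervals. Then $\gamma\ge\mathbb E\pi_\omega$.*

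*Proof.* Color each set $Y=\{y_0<\dots<y_n\}\subseteq[M]$ by the vector
$$\big(\Pr[Z\le y_g\mid Y\setminus\{y_g\},\omega]\big)_{g,\omega},$$
rounded to precision $1/K$. The number of colors does not depend on $M$. For large $M$, Ramsey's theorem gives a homogeneous set of $2K+1$ points. Pass to a sequence of $K$ along which its color converges. This proves the first property. The limits are nondecreasing in $g$ because CDFs are nondecreasing.

Call a record *exposed* if its rank in the dataset is a cut. By the first property, the event $Z\in(t_{i-1},t_i]$ has probability bounded away from zero if $d_i$ is exposed, and probability $o(1)$ otherwise. For large $K$, two such datasets with $\epsilon$-close outputs must therefore have the same exposed records. Listing these in order, we see that the two datasets have the same $g$th smallest record for every cut $g$.

Let $P$ be uniform on $d_1,\dots,d_K$. With probability $1-o(1)$, the records $x_1,\dots,x_{n+1}$ are distinct. The ranks of $x_n$ and $x_{n+1}$ among them then form a uniformly random pair. The $g$th smallest records of $S$ and $S'$ differ precisely when one of these ranks is at most $g$ and the other exceeds $g$. Hence $\gamma\ge\mathbb E\pi_\omega-o(1)$. ∎

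For a uniformly random set $S$ of $n$ of these points, let $d_{i_g}$ be its $g$th smallest record. Put $i_0=0$ and $i_{n+1}=K+1$. Then
$$\mathbb E\,i_g=\frac{g(K+1)}{n+1}\qquad(0\le g\le n+1).\tag{8}$$

*Proof of Theorem IV.1(c).* For each $M$, take the configuration (1) with $\zeta=1/M$, and feed the mechanism $x_i$ in place of each record $i\in[M]$. Given its output $F$, clip each value $(F(h_j)-b)/(a-b)$ to $[0,1]$ and take the running maximum over $j$. Call the result $G(j)$. Since the true CDF $G_P$ is nondecreasing,
$$\max_j|G(j)-G_P(j)|\le\big(\|F-\mu_P\|+1/M\big)/c.$$
Draw $Z\in[M+1]$ with CDF $G$ on $[M]$. This post-processing preserves RDP, and Jensen's inequality gives
$$\mathbb E\max_j\big|\Pr[Z\le j\mid S,\omega]-G_P(j)\big|\le(\alpha+1/M)/c.\tag{9}$$

Apply Lemma IV.6 and let $P$ be uniform on the $d_i$, so that $G_P(t_i)=i/K$. Let $\{g+1,\dots,g'\}$ be a longest interval for the seed $\omega$, and put $B_\omega=g'-g$. Then $p_g^\omega=p_{g'-1}^\omega$.

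For a dataset of distinct records, the conditional CDF of $Z$ thus increases by $o(1)$ from $t_{i_g}$ to $t_{i_{g'}-1}$. The true CDF increases by $(i_{g'}-1-i_g)/K$. Taking expectations and using (8) and (9), we obtain in the limit
$$\frac{\mathbb EB_\omega}{n+1}\le\frac{2\alpha}c.$$
Finally, $1-\pi_\omega\le(B_\omega-1)/n\le B_\omega/(n+1)$, so $\gamma\ge1-2\alpha/c$. Every ladder in a $\{0,1\}$-valued class is a $1$-ladder. ∎

### D. On the Relationship Between RDP and DP

For $\{0,1\}$-valued classes, approximate DP permits query release exactly when the Littlestone dimension is finite [6], [17], [18]. By Theorem IV.1, symmetric pure RDP reaches arbitrary accuracy on exactly the same classes, even if it may fail on 99% of neighboring pairs. For real-valued classes the two notions separate.

**Corollary IV.7.** *Consider estimating, in norm, the mean of an arbitrary distribution on the unit ball of a separable Banach space.*

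1. *If the space is super-reflexive, the conclusions of Theorem IV.1(a) and (b) hold.*
2. *Otherwise, every symmetric $(\epsilon,\gamma)$-RDP mechanism with $\epsilon<\infty$, a finite seed and error $\alpha$ has $\gamma\ge1-2\alpha$.*

*Proof.* Let $\mathcal H$ be a countable weak-star dense subset of the dual ball. The supremum over $\mathcal H$ is then the norm of the space. WARD outputs a linear combination of records, which lies in the space.

By Pisier [12], a super-reflexive space has martingale type $q>1$. This gives $R_n=O(n^{1/q-1})$, so $\mathcal H$ is online learnable.

If the space is not super-reflexive, James [13] provides, for each $c<1$ and each length, vectors $x_j$ and functionals $f_i$ of norm at most one with $f_i(x_j)=c$ for $i\le j$ and $f_i(x_j)=0$ for $i>j$. By density, $\mathcal H$ has arbitrarily long $c$-ladders for every $c<1$. Apply Theorem IV.1(c) and let $c\to1$. ∎

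Hilbert spaces are super-reflexive. Under approximate DP, however, the sample size must grow with their dimension [7].

### E. Discussion

**The Assumptions.** Symmetry is necessary, since a mechanism that ignores its last record satisfies Definition II.1 trivially. The lower bound also needs pure RDP. If an additive $\delta>0$ is allowed, truncated geometric noise on the rank of an order statistic hides the rank shifts that we exploit. The seed may be of any finite length, but we make no claim about infinite seeds. The lower bound uses only uniform distributions on finite sets.

**What Is Protected.** WARD releases exact information about its anchor windows, and the records in them have no DP guarantee. Our results measure what RDP permits. They do not suggest that RDP is an adequate substitute for DP.

**Efficiency.** The sample size depends on $\mathcal H$ only through $R_n$ and $V(L)$, but it is far from practical. We have not determined the optimal decay of $\gamma$, with or without a seed.

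## V. Applications to Anomaly Detection

### A. Learning Anomaly Scores

Let $\psi$ be a measurable feature map into the unit ball of a separable Hilbert space. The kernel score of a point $y$ is $\mathbb E_{x\sim P}\langle\psi(x),\psi(y)\rangle$, and low scores indicate anomalies. The Gaussian kernel is one example.

**Corollary V.1.** *For $\alpha,\gamma\in(0,1)$, a symmetric $(0,\gamma)$-RDP mechanism with a finite seed estimates all kernel scores simultaneously, with expected supremum error $\alpha$, from*
$$n=\big(2/(\alpha\gamma)\big)^{O(\alpha^{-4})}$$
*records. The implied constant is absolute.*

*Proof.* It suffices to estimate $\mathbb E\psi(x)$ in norm. Orthogonality of martingale differences gives $R_n\le n^{-1/2}$ and $V(L)\le L^{-1/2}$. In (5) and (7), take $\theta_0=\alpha/40$, $L=\lceil400^2\alpha^{-4}\rceil$ and $N=\lceil100\alpha^{-2}\rceil$. Then take $k=\lceil C\alpha^{-5}/\gamma\rceil$ for a large absolute constant $C$, and $n=k^{3L}$. ∎

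### B. Calibrating an Alarm Threshold

Thresholds on $\mathbb N$ are not online learnable. A symmetric learning phase with Kolmogorov error $\alpha$ on this domain must therefore have $\gamma\ge1-2\alpha$. Even a single threshold has an unavoidable cost.

For a target false-alarm rate $p$, define the *calibration error* of a threshold $Z$ as the distance from $p$ to the interval $[P(x>Z),P(x\ge Z)]$.

**Theorem V.2.** *Let $p\in(0,1)$ and $\epsilon<\infty$. Suppose a symmetric $(\epsilon,\gamma)$-RDP mechanism with a finite seed has expected calibration error at most $\alpha$ for every distribution on $\mathbb N$. Then*
$$\gamma\ge2p(1-p)-2\alpha.$$
*The empirical $(1-p)$-quantile has expected calibration error $O(n^{-1/2})$ and is $(0,\,2p(1-p)+O(1/n))$-RDP.*

*Proof.* Apply Lemma IV.6 to the restrictions of the mechanism to $[M]$. Fix $\omega$ and put $q_g=p_g^\omega-p_{g-1}^\omega$ for $0\le g\le n+1$, where $p_{-1}^\omega=0$ and $p_{n+1}^\omega=1$. These numbers sum to one.

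Up to $o(1)$, they are the probabilities that $Z$ falls at or below $t_0$, in the interval $(t_{i_g-1},t_{i_g}]$ for $1\le g\le n$, or above $t_K$. In the case indexed by $g$, the false-alarm rate under the uniform distribution on the $d_i$ is $1-i_g/K+O(1/K)$. By (8) and Jensen's inequality,
$$\alpha\ge\mathbb E\,\alpha_\omega,\qquad\text{where }\alpha_\omega=\sum_gq_g\Big|1-\frac g{n+1}-p\Big|.$$
Choose $g$ with $q_g>0$ and $|1-u-p|\le\alpha_\omega$, where $u=g/(n+1)$. Either $g$ is a cut or $u\in\{0,1\}$. In both cases,
$$\pi_\omega\ge\frac{2g(n+1-g)}{n(n+1)}\ge2u(1-u)\ge2p(1-p)-2\alpha_\omega.$$
Averaging over $\omega$ proves the lower bound.

For the upper bound, release $x_{(g)}$ with $g=\lceil(1-p)n\rceil$. Its calibration error is at most the distance from $1-p$ to the $g$th smallest label, which has expectation $O(n^{-1/2})$. By the rank argument in Lemma IV.6, it changes with probability at most $2g(n+1-g)/(n(n+1))$. ∎

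## VI. Related Work

Hall et al. [2] introduce RDP and give mechanisms for sparse histograms and for certain low-sensitivity statistics. Rubinstein and Aldà [3] handle general functions given a sampler for the population. Mohammady et al. [1] learn that sampler over a finite domain. In contrast, we characterize what can be learnt without assumptions on the distribution. Anomaly-restricted and sensitive privacy [21] weaken protection for records that meet a prescribed definition of an anomaly, whereas RDP exempts a fraction of random neighboring pairs.

Bun et al. [5] prove that thresholds cannot be released under approximate DP. Alon et al. [6] and Bun, Livni and Moran [16] show that private and online learnability coincide for total binary classes, and [17], [18] extend this to query release. Dharangutte and Sanyal [19] obtain the threshold lower bound for $\delta$ as large as a small constant times $1/n$. These lower bounds do not transfer to RDP. For instance, the interior point problem behind [5] is solved by the sample minimum, which changes with probability at most $2/(n+1)$.

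Beyond total binary classes, the equivalence between DP and online learning breaks down. It fails for the release of Euclidean linear queries [7] and for learning partial concept classes [20]. Theorem IV.1 shows that for symmetric RDP query release, it holds for all countable classes of bounded real-valued queries.

Several of our tools have antecedents in other areas. Choosing a scale at which a sequence looks locally constant is the idea behind selective prediction [14]. Selecting positions by content, so that they survive edits, is standard in document fingerprinting [15]. Bounding instability by the number of records that certify an output is the principle of stable sample compression [22], which Livni et al. [23] relate to relaxations of DP.

## VII. Conclusion

For symmetric mechanisms under pure RDP, distribution learning obeys a zero–one law. Online learnable query classes can be estimated with vanishing failure probability through a histogram whose bins are anchored in the data. For every other class, high accuracy forces the privacy inequality to fail on almost all neighboring pairs under some distribution. In anomaly detection, this makes kernel scores learnable in any dimension, while calibrating a threshold on an infinite domain has a cost that no amount of data removes.
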